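\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Cat}{Cat}
\DeclareMathOperator{\fat}{fat}

\title{On Near-Tight Margin Bounds for Arbitrary Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give nearly matching upper and lower bounds on the number of examples needed for margins to generalise when $d$ weighted voters are combined by an arbitrary, possibly non-linear, voting rule. Both are governed by one number: the concentration $K$ at which categorical and Dirichlet posteriors preserve the rule's margin. PAC-Bayes theory shows that $O(K\log d)$ examples suffice. Our central result is that, for every rule, a fixed margin and large $d$, about $K^{1-\eps}\log d$ examples are necessary, up to polylogarithmic losses in this number and in the margin. For a small margin $\gamma$ the lower bound loses a factor $\gamma$, and this loss is unavoidable. The proof uses locally decodable codes to turn any failure of de-randomisation into an ensemble that overfits.
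\end{abstract}

\section{Introduction}

A weighted ensemble consists of voters, weights, and a rule that turns weighted votes into a prediction. The margins theory of Schapire et al.\ (1998) treats one rule, the majority vote. For two classes its rate is now settled: with $d$ voters and margin $\gamma$, of order $\gamma^{-2}\log d$ examples are sufficient and necessary (Gr{\o}nlund et al., 2020; Larsen and Schalburg, 2025). But voters may also report scores, rankings or structured objects, and these may be combined by run-offs, medians or comparison with templates.

The standard proofs of margin bounds replace the weights by a random proxy with almost the same margins. Classically the proxy is an average of $K$ sampled voters. Biggs, Zantedeschi and Guedj (2022) use a Dirichlet vector of concentration $K$, and show through the aggregation property that the cost of this replacement does not depend on $d$. They leave non-majority voting schemes as future work.

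The aggregation property applies to any rule that sees only the total weight behind each ballot. What changes is that a non-linear rule gives the proxy a biased margin, and removing the bias may require a very large $K$. This could be a weakness of the proof, since a rule need not be stable under random perturbation in any obvious way in order to generalise. Or it could be a price that must be paid in data.

\paragraph{Our contribution.}
We show that it must be paid, almost in full, for every rule. The de-randomisation argument gives the right dependence on the complexity of the rule up to an arbitrarily small change of exponent. We assume no linearity, convexity or symmetry. To our knowledge this is the first margin lower bound for general rules. One consequence is that any bound polynomial in $\log d$ and $1/\gamma$, however it was proved, implies categorical and Dirichlet PAC-Bayes bounds with almost the same rule-dependent constant.

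\textbf{Outline.} We first fix notation and summarise the results. Section 2 relates them to earlier work. Section 3 states them and proves the lower bound, with the remaining proofs in the appendices. Section 4 evaluates the bounds on three rules, and Section 5 discusses their limits.

\subsection{Notation and setting}

Voters $h_1,\dots,h_d$ map inputs in $\mathcal X$ to a finite set $\B$ of \emph{ballots}. Weights $\theta$ in the simplex $\Delta^d$ give each input a \emph{profile} $P_{\theta,x}=\sum_i\theta_i\delta_{h_i(x)}$, which is a distribution on $\B$. A \emph{rule} is a family of real functions $F_y$ of the profile, one for each label $y$ in a finite set, with
\[
|F_y(P)-F_y(P')|\le \TV(P,P'):=\tfrac12\|P-P'\|_1 .
\]
The \emph{margin} of $\theta$ on $(x,y)$ is $F_y(P_{\theta,x})$, and the prediction is correct when it is positive. The margin of Biggs et al.\ (2022) is the case $F_y(P)=\frac12(P(y)-\max_{y'\ne y}P(y'))$. Any other map from profiles to labels is covered by its margin of victory, the signed $\TV$ distance to the boundary of the region where $y$ wins.

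For a distribution $\mathcal D$ of examples and a level $t$, let $L_t(\theta)$ be the probability that the margin is at most $t$. Let $\hat L_t(\theta)$ be the corresponding frequency on $S\sim\mathcal D^m$. The \emph{sample complexity} $m^*(d,\gamma)$ is the least $m$ such that, for all choices of $d$ voters, $\mathcal D$ and $t$, with probability at least $\frac12$,
\[
\hat L_{t+\gamma}(\theta)=0\ \Longrightarrow\ L_t(\theta)<\tfrac12\qquad\text{for all }\theta\in\Delta^d .
\]
This is a very weak form of the statement that the margin distribution generalises.

A set of examples is \emph{$\gamma$-shattered at level $t$} if, for each subset, some $\theta$ has margin above $t+\gamma$ on the subset and at most $t$ on the rest. Let $\fat(d,\gamma)$ be the largest size of such a set, over all levels and all choices of $d$ voters. Then
\begin{equation}\label{eq:fat}
\fat(d,\gamma)<2m^*(d,\gamma),\qquad \fat(d^j,\gamma)\ge j\fat(d,\gamma).
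\end{equation}
For the first inequality, let $\mathcal D$ be uniform on $2m$ shattered examples and take the sample as the subset. For the second, take $j$ copies of the examples, let voter $(i_1,\dots,i_j)$ act as voter $i_l$ on copy $l$, and use product weights.

Finally, for a profile $P$ and an integer $K$, let $P_K^{\Cat}$ be the empirical distribution of $K$ draws from $P$, and let $P_K^{\Dir}\sim\Dir(KP)$ on the support of $P$. Their \emph{biases} are
\[
\beta_\bullet(K)=\sup_{y,P}\big|\E F_y(P_K^\bullet)-F_y(P)\big|,\qquad \bullet\in\{\Cat,\Dir\}.
\]
The \emph{de-randomisation size} $K(\gamma)$ is the least integer $K\ge\gamma^{-2}$ such that both biases are at most $\gamma$ at all integers from $K$ on. It depends only on the rule and $\gamma$. Since $\E\|P^\bullet_K-P\|_2^2\le1/K$, we have $K(\gamma)\le\lceil|\B|\gamma^{-2}\rceil$.

\subsection{Overview of results}

Suppressing polylogarithmic factors, both in the bounds and in the margin, our main result is that for every rule with $K(\gamma)\gg\gamma^{-3}$ and all large $d$,
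\begin{equation}\label{eq:overview}
\big(\gamma K(\gamma)\big)^{1-\eps}\log d\ \lesssim\ m^*(d,\gamma)\ \lesssim\ K(\gamma)\log d .
\end{equation}
The constants depend on $\eps$ only. The right side is attained by the majority vote, and we give a rule for which $m^*(d,\gamma)=O(\gamma K(\gamma)\log d)$. So, apart from $\eps$ and the logarithms, neither side can be improved in general.

In particular, at a fixed margin the exponent of the sample complexity can be found from a bias calculation that involves no voters and no data.

\section{Background}

\subsection{PAC-Bayes bounds}

Let $\kl(u,v)$ be the KL divergence between Bernoulli laws, and let $\kl^{-1}(u,c)=\sup\{v\le1:\kl(u,v)\le c\}$, read as $1$ when $u\ge1$. This function is non-decreasing in $u$ and at most $u+\sqrt{c/2}$.

\begin{theorem}[Maurer, 2004]\label{thm:pb}
Fix a loss with values in $[0,1]$, a prior $\pi$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every posterior $\rho$ satisfies
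\[
\E_{h\sim\rho}L(h)\le\kl^{-1}\Big(\E_{h\sim\rho}\hat L(h),\ \frac{\KL(\rho,\pi)+\log(2\sqrt m/\delta)}m\Big).
\]
\end{theorem}

Langford et al.\ (2001) and Biggs and Guedj (2022) obtain margin bounds by applying such results to $K$ sampled voters. Zantedeschi et al.\ (2021) introduced Dirichlet posteriors over the weights, and Biggs et al.\ (2022) de-randomised them using margins. Bastian et al.\ (2026) study the disintegration of stochastic majority votes.

\subsection{Margin bounds}

Koltchinskii and Panchenko (2002) studied convergence of the whole margin distribution, which is the notion behind $m^*$. For binary majority votes, the bounds of Schapire et al.\ (1998) and Gao and Zhou (2013) were sharpened by Larsen and Schalburg (2025) to match the lower bound of Gr{\o}nlund et al.\ (2020). H{\o}gsgaard and Larsen (2025) and H{\o}gsgaard (2026) treat voters from VC classes. Laviolette et al.\ (2014) give upper bounds for votes with structured outputs.

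\paragraph{Our contributions.}
The lower bound just cited uses the fact that the margin is linear in the weights. Ours starts from a rule about which nothing is known except that it has a large bias. Our upper bounds, by contrast, are direct extensions of the arguments of Section 2.1.

\subsection{Polling and locally decodable codes}

Bhattacharyya and Dey (2015) bound, rule by rule, the number of sampled ballots needed to predict an election with a given margin of victory. Sampling lower bounds for symmetric properties of distributions rest on matching moments after altering a small amount of mass (Raskhodnikova et al., 2009; Valiant, 2011). We borrow that idea in Lemma~\ref{lem:path}.

We also use codes that store the derivatives of a polynomial, due to Woodruff and Yekhanin (2007) and Kopparty et al.\ (2014). Bri\"et, Dvir and Gopi (2017) showed that locally decodable codes are equivalent to the existence of smooth functions for which a uniform law of large numbers sets in slowly.

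\paragraph{Our contributions.}
In the work of Bri\"et et al.\ the functions can be designed to be the decoders of the code. Here the function is prescribed, and we must make it act as a decoder through the choice of voters alone. This is what turns a bound on the number of \emph{voters} to be sampled into a bound on the number of \emph{examples}.

\section{Main results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$, and for each $\eps\in(0,1)$ a constant $C$, such that the following holds for every rule and every $\gamma\in(0,\frac14]$. Write
\[
K=K(\gamma),\qquad \Lambda=\log_2\frac{K(\gamma/8)}{\gamma K(\gamma)} .
\]
\begin{enumerate}
\item[(i)] For all $d\ge2$, we have $m^*(d,4\gamma)\le C_0K\log d$.
\item[(ii)] If $K\ge\Lambda^C\gamma^{-3}$ and $\log d\ge\Lambda^CK^\eps$, then
\[
2m^*(d,\gamma\Lambda^{-C})>\fat(d,\gamma\Lambda^{-C})\ge\Lambda^{-C}(\gamma K)^{1-\eps}\log d .
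\]
\end{enumerate}
\end{theorem}

Always $2\le\log_2(1/\gamma)\le\Lambda\le\log_2(65|\B|/\gamma)$. When $K(\gamma/8)=O(K(\gamma))$ we have $\Lambda=O(\log(1/\gamma))$, however complex the rule is. Up to logarithms, the condition on $K$ only excludes the range where $\gamma K$ is below the classical factor $\gamma^{-2}$.

Because (ii) produces a shattered set, it constrains every learning algorithm. Indeed, for the two-class rule that compares the margin with the midpoint of the gap, every labelling of this set is realised with half the gap as margin.

Part (i) comes from the following explicit bounds, proved in Appendix A. Here $\mathbb D_{\Dir}$ is the KL divergence between Dirichlet laws.

\begin{theorem}\label{thm:upper}
Fix a rule, voters, $\mathcal D$, a level $t$, $\gamma\in(0,\frac14]$, an integer $K\ge K(\gamma)$, and priors $\pi\in\Delta^d$ and $\alpha\in\mathbb R_+^d$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\theta$:
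\begin{align*}
L_t(\theta)&\le\kl^{-1}\Big(\hat L_{t+4\gamma}(\theta)+e^{-2K\gamma^2},\ \frac{K\KL(\theta,\pi)+\log(2\sqrt m/\delta)}m\Big)+e^{-2K\gamma^2},\\
L_t(\theta)&\le\kl^{-1}\Big(\hat L_{t+4\gamma}(\theta)+e^{-K\gamma^2/20},\ \frac{\mathbb D_{\Dir}(K\theta,\alpha)+\log(2\sqrt m/\delta)}m\Big)+e^{-K\gamma^2/20}.
\end{align*}
\end{theorem}

\subsection{From any margin bound to de-randomisation}

\begin{corollary}\label{cor:power}
Let $A\ge1$, $p\ge2$ and $s\ge1$. Suppose that $\fat(d,\gamma)\le A\gamma^{-p}(\log d)^s$ for all $d\ge3$ and $\gamma\in(0,\frac14]$. Then for all $\eps>0$ and $\gamma\in(0,\frac14]$,
\[
K(\gamma)\le C(\eps,p,s)\,\big(A\gamma^{-p-1}\big)^{1+\eps}.
\]
\end{corollary}

By \eqref{eq:fat}, any margin bound polynomial in $\log d$ and $1/\gamma$ gives the hypothesis. Theorem~\ref{thm:upper} then holds with this value of $K$. In particular $(\log d)^s$ can always be replaced by $\log d$, and even by $\KL(\theta,\pi)$, at the stated cost in $A$ and $\gamma$.

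So far the level $t$ has been arbitrary. For voters that output scores $u(b,y)\in[0,1]$, the margin
\[
F_y(P)=\tfrac12\min_{y'\ne y}\E_{b\sim P}[u(b,y)-u(b,y')]
\]
is concave, and a bound on the misclassification risk alone already has a consequence of this kind. Let $m_0^*$ be defined like $m^*$, with $t=0$ only. The following is proved in Appendix B.

\begin{corollary}\label{cor:zero}
Let $A\ge1$ and $p\ge2$. Suppose each $F_y$ is concave and $m_0^*(d,\gamma)\le A\gamma^{-p}\log d$ for all $d\ge3$ and $\gamma\in(0,\frac14]$. Then for such $\gamma$ and $K\ge C(\eps,p)(A\gamma^{-2p-2})^{1+\eps}$, both proxies separate wins by $\gamma$ from losses by $\gamma$:
\[
F_y(P)\ge\gamma\Rightarrow\E F_y(P^\bullet_K)\ge-\gamma/2,\qquad
F_y(P)\le-\gamma\Rightarrow\E F_y(P^\bullet_K)\le-\gamma .
\]
\end{corollary}

\subsection{Proof of main results}

A large bias means that the rule can tell whether the weight is cast in a few large blocs or in many small ones. We pass from one pattern of blocs to the other by a small number of \emph{moves}, each of which changes only a hidden parity. The rule must react to one of these moves. A code then lets a single weighting control that parity separately on very many examples.

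\paragraph{Configurations.}
Fix a label $y$ and a profile $P$, and write $F=F_y$. A \emph{configuration} is a finitely supported map $n:\{1,2,\dots\}\to\{0,1,\dots\}$, where $n(a)$ counts blocs of size $a$. Let $[a]$ denote one bloc of size $a$, with $[0]=0$. The \emph{mass} is $\|n\|=\sum_aa|n(a)|$, and we use this notation for real-valued $n$ too.

Give each bloc an independent ballot from $P$ and a weight proportional to its size. Let $\Phi(n)$ be the expected value of $F$ at the resulting profile. Thus $\Phi(N[a])=\E F(P_N^{\Cat})$ for every $a\ge1$. Giving common blocs the same ballots shows that
\begin{equation}\label{eq:lip}
|\Phi(n)-\Phi(n')|\le\frac{\|n-n'\|}{\max(\|n\|,\|n'\|)} .
\end{equation}

\paragraph{Moves.}
Fix a power of two $q\ge4$. For integers $a\ge0$, $k\ge1$ and a bit $\sigma$, put
\[
v^\sigma_{a,k}=\sum_{\tau\in\{0,1\}^q:\ |\tau|\equiv\sigma\ (\mathrm{mod}\ 2)}\big[a+k|\tau|\big],
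\]
where $|\tau|$ is the number of ones. Its mass is $2^{q-1}a+q2^{q-2}k$ for either $\sigma$. A \emph{move} is a pair of configurations
\[
n^z=\bar n+\sum_iv^{\sigma_i\oplus z}_{a_i,k_i},\qquad z\in\{0,1\},
\]
in which the configuration $\bar n$ carries at least half of their common mass. Terms of the sum may repeat. The \emph{height} of the move is the largest of the sizes in $\bar n$ and the numbers $a_i+qk_i$. Its \emph{effect} is $|\Phi(n^0)-\Phi(n^1)|$.

The two key steps are as follows.

\begin{lemma}[A move with an effect gives overfitting]\label{lem:move}
Suppose a move has mass $W$, height at most $U$ and effect at least $2\eta$. Let $Q=q^r$ with $r\ge1$ satisfy $2^qUQ\le W$ and $\eta^2W\ge2U\log(4Q)$. Then $\fat(d_0,\eta)\ge Q/2$ for $d_0=Wq^{4^r+r+1}$.
\end{lemma}

\begin{lemma}[Few moves suffice]\label{lem:path}
Let $M\ge2q$ and $N\ge1$ be integers, and let $H\ge2$ be a power of two. Let $\zeta$ be the largest effect of a move with mass in $[N/2,2N]$ and height at most $MH$. Any two configurations $n,n'$ of mass $N$ with all sizes at most $M$ satisfy
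\[
|\Phi(n)-\Phi(n')|\le(M\log_2H)^{C(q)}\Big(\zeta+\frac1H+\frac HN\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), use the first bound of Theorem~\ref{thm:upper} with $2K(\gamma)$ draws, uniform $\pi$ and $\delta=\frac12$. If $m$ is a large enough multiple of $K\log d$, the second argument of $\kl^{-1}$ is at most $\frac14$. Then $\hat L_{t+4\gamma}=0$ implies $L_t\le2e^{-4}+\sqrt{1/8}<\frac12$.

For (ii), choose $q$ with $\log_2q\ge2/\eps$. All constants below depend only on $\eps$, and $C$ is chosen last. Put
\[
K_1=K(\gamma/8),\qquad \omega=\frac\gamma{16\Lambda},\qquad M=\max\{2q,\lceil\log_2(8/\gamma)\rceil\}=O(\Lambda).
\]

\emph{Step 1: for some $y$ and $P$, two configurations with the same mass in $[K/4,2K_1]$ and sizes at most $M$ have values of $\Phi$ more than $\omega$ apart.}

Suppose not. Comparing $N[2]$ with $2N[1]$ shows that doubling $N$ changes $\E F(P_N^{\Cat})$ by at most $\omega$ whenever $K/4\le N<K_1$. At most $2\Lambda$ doublings take $N$ to $K_1$ or beyond. Hence
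\begin{equation}\label{eq:cat}
\beta_{\Cat}(N)\le\gamma/8+2\Lambda\omega=\gamma/4\qquad(N\ge K/4).
\end{equation}

Now let $R\sim\Dir((K-1)P)$, and let $\hat R$ be the empirical distribution of $N=\lfloor(K-1)/2\rfloor\ge K/4$ draws from $R$. Applying \eqref{eq:cat} conditionally on $R$ gives $|\E F(\hat R)-\E F(R)|\le\gamma/4$.

By the urn scheme of Blackwell and MacQueen (1973), the draws can also be generated as follows. An exchangeable random partition groups them into blocs, and each bloc receives an independent ballot from $P$. Any given $M+1$ draws share a bloc with probability $\prod_{j=1}^Mj/(K-1+j)$. So $\E F(\hat R)=\E\Phi(n)$ for a random configuration $n$ of mass $N$, and a given draw lies in a bloc larger than $M$ with probability at most
\[
\binom NM\frac{M!}{(K-1)^M}\le2^{-M}.
\]
By \eqref{eq:lip}, splitting such blocs into singletons changes $\E\Phi(n)$ by at most $2^{1-M}\le\gamma/4$. After the split, $\Phi$ is within $\omega$ of $\Phi(N[1])$, which is within $\gamma/4$ of $F(P)$.

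Thus both biases at $K-1$ are at most $\gamma$. As $K-1\ge\gamma^{-2}$, this contradicts the minimality of $K$.

\emph{Step 2: finding a move.} Apply Lemma~\ref{lem:path} to the pair from Step 1, of mass $N$. Take $H$ to be the least power of two above $\Lambda^{C_1}/\gamma$, and write $B=(M\log_2H)^{C(q)}$. Since $M\log_2H=O(C_1\Lambda^2)$ and $\Lambda\ge2$, a large enough $C_1$ gives $B/H\le\omega/3$. The assumption on $K$ gives $BH/N\le\omega/3$. Hence $\zeta>\omega/(3B)$. So for some $C_2$ there is a move with mass $W\in[K/8,4K_1]$, height at most $U=\Lambda^{C_2}/\gamma$, and effect at least $2\eta$, where $\eta=\gamma\Lambda^{-C_2}$.

\emph{Step 3: shattering.} Let $Q=q^r$ be the largest power of $q$ with $2^qUQ\le K/8$. Then $r\ge1$ and $\gamma K\Lambda^{-O(1)}\le Q\le K$. With $u=\gamma^3K\ge\Lambda^C$ we have
\[
\eta^2W/U\ge u\Lambda^{-3C_2}/8,\qquad\log(4Q)\le\log(4u)+3\Lambda,
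\]
so Lemma~\ref{lem:move} applies when $C$ is large. Since $4^r\le Q^\eps$ and $\log W\le\log Q+O(\Lambda)$, it gives $\fat(d_0,\eta)\ge Q/2$ with $\log d_0=O(\Lambda Q^\eps)$. The assumption on $d$ ensures $d\ge d_0$. By \eqref{eq:fat},
\[
\fat(d,\eta)\ge\frac Q2\Big\lfloor\frac{\log d}{\log d_0}\Big\rfloor\ge\frac{Q^{1-\eps}\log d}{O(\Lambda)}\ge\Lambda^{-C}(\gamma K)^{1-\eps}\log d .
\]
Finally, $\fat$ is non-increasing in the margin.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Put $\kappa=(p+1)(1+\eps)$. The supremum of $\gamma^\kappa K(\gamma)$ over $(0,\frac14]$ is finite. Choose $\gamma$ attaining at least half of it, and write $K=K(\gamma)$. Then $K(\gamma/8)\le2\cdot8^\kappa K$, so $\Lambda=O(\log(1/\gamma))$.

Apply Theorem~\ref{thm:main}(ii) with a small parameter $\eps'$ and the least admissible $d$. Either $K<\Lambda^C\gamma^{-3}$, or
\[
(\gamma K)^{1-\eps'}\le\Lambda^{O(1)}A\gamma^{-p}K^{(s-1)\eps'}.
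\]
In both cases $K^{1-s\eps'}\le\Lambda^{O(1)}A\gamma^{-p-1}$. Taking $(1-s\eps')^{-1}=1+\eps/2$ gives $\gamma^\kappa K=O(A^{1+\eps})$, and this bounds the supremum.
\end{proof}

To prove Lemma~\ref{lem:move} we need the following form of the derivative codes of Section 2.3.

\begin{lemma}\label{lem:code}
Let $X=\F_q^r$ and $G=\F_q^{r+1}$. There are an alphabet $\Sigma$ with $|\Sigma|\le q^{4^r}$ and a map $E:\{0,1\}^X\to\Sigma^G$ with the following property. For each $x\in X$ there are a partition of $G$ into $q^r$ lines of $q$ points and functions $w_{x,g}:\Sigma\to\{0,1\}$ such that
\[
\bigoplus_{g\in\ell}w_{x,g}\big(E(z)_g\big)=z_x
\]
for every message $z$ and every line $\ell$ of the partition.
\end{lemma}

\begin{proof}
Interpolate $z$ by a polynomial on $\F_q^r$ of total degree at most $D=r(q-1)$. Homogenise it to a form $f$ of degree $D$ in $r+1$ variables, so that $f(1,x)=z_x$. Let $E(z)_g$ list the coefficients of the monomials of degree less than $r$ in $Z\mapsto f(g+Z)$. There are $\binom{2r}{r+1}\le4^r$ of them.

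Partition $G$ into the lines with direction $e=(1,x)$. On the line through $g_0$, the polynomial $\phi(Y)=f(g_0+Ye)$ has degree less than $rq$, and its coefficient of $Y^D$ is $f(e)=z_x$. For $\lambda\in\F_q$, the symbol at $g_0+\lambda e$ determines $\phi$ modulo $(Y-\lambda)^r$. By the Chinese remainder theorem, $\phi$ is a linear function of these $q$ residues. So $z_x$ is a sum of $q$ field elements, each computed from one symbol. Apply an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
\emph{Voters and weights.} A \emph{seat} is a pair in $G\times\{1,\dots,W\}$. A \emph{unit} is $qQ$ seats, so there are $W$ units in all. A voter is a seat together with a symbol of $\Sigma$, so there are at most $d_0$ voters. For a message $z$, let $\theta^z$ be uniform on the voters whose seat is at some $g$ and whose symbol is $E(z)_g$. It uses exactly one voter in each seat. The examples are $(x,y)$ for $x\in X$.

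\emph{Reserving seats.} Fix $x$. Give term $i$ of the move the load $q2^{q-2}k_i\le2^{q-2}U\le W/(4Q)$. The loads sum to at most $W/2$. Assign the terms one at a time to a least loaded line among the $Q$ lines for $x$. Every line ends with load at most $W/Q$.

For each term $i$ and each point $g$ of its line, reserve $2^{q-2}$ groups of $k_i$ units among the seats at $g$. The number of seats reserved at $g$ is $Q$ times the load of its line. This is at most $W$, so all groups can be taken disjoint.

\emph{Forming blocs.} Create one bloc for each bloc of $\bar n$. For each term $i$, create a bloc $(i,\tau)$ for each $\tau\in\{0,1\}^q$ of parity $\sigma_i$, with the coordinates of $\tau$ indexed by the points of its line. There are exactly $\|\bar n\|+\sum_i2^{q-1}a_i$ unreserved units. Use them to fill the blocs of $\bar n$ and to give $a_i$ units to each $(i,\tau)$. Voters in these seats join that bloc whatever their symbol.

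A voter with symbol $o$ in the $j$th group reserved for $i$ at $g$ acts as follows. Exactly $2^{q-2}$ of the blocs $(i,\tau)$ have $\tau_g\ne w_{x,g}(o)$, and the voter joins the $j$th of them in a fixed order. This choice depends only on the voter and on $x$.

Under $\theta^z$, let $w$ be the vector of bits $w_{x,g}(E(z)_g)$ along the line of term $i$. Bloc $(i,\tau)$ then holds $a_i+k_i|\tau\oplus w|$ units. The parity of $w$ is $z_x$, so $\tau\oplus w$ runs over all vectors of parity $\sigma_i\oplus z_x$. Hence the bloc sizes on example $x$ form exactly the configuration $n^{z_x}$.

\emph{Choosing ballots.} Give each bloc an independent ballot from $P$, and let each voter cast the ballot of its bloc. For fixed $z$ and $x$, the margin of $\theta^z$ has mean $\Phi(n^{z_x})$. One ballot changes it by at most the weight of its bloc, and the squared weights sum to at most $U/W$. By McDiarmid's inequality, it deviates from its mean by $\eta/2$ or more with probability at most
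\[
2\exp\big(-\eta^2W/(2U)\big)\le1/(2Q).
\]
By a union bound over $x$ and averaging over $z$, there is a choice of ballots for which at least $2^{Q-1}$ messages have no such deviation at any $x$. Since $\sum_{j<Q/2}\binom Qj<2^{Q-1}$, the Sauer--Shelah lemma gives $Q/2$ coordinates on which these messages take all patterns. The corresponding examples are $\eta$-shattered at level $\min\{\Phi(n^0),\Phi(n^1)\}+\eta/2$.
\end{proof}

It remains to connect configurations by moves. Moves preserve the moments $\sum_an(a)a^j$ for $1\le j<q$, and they can only use blocs that are present. We meet the first constraint with a few large blocs. We meet the second by passing through a configuration that has blocs at every scale.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
In this proof $\lesssim$ hides a factor $(M\log_2H)^{O_q(1)}$. Since $|\Phi(n)-\Phi(n')|\le1$, we may assume that $1/H$ and $H/N$ are smaller than any fixed negative power of $M\log_2H$. Let
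\[
\mathcal A=\{jk:\ 1\le j\le M,\ k\in\{1,2,4,\dots,H\}\},\qquad n_*(a)=\nu N/a^2\quad(a\in\mathcal A),
\]
where $\nu$ is chosen so that $\|n_*\|=N$. Then $|\mathcal A|\lesssim1$ and $1/|\mathcal A|\le\nu\le1$. As $n_*$ does not depend on $n$, it suffices to compare $\Phi(n)$ with $\Phi(\lfloor n_*\rfloor)$.

Put $\rho=n_*-n$. It is supported on $\mathcal A$, and
\[
\sum_a\rho(a)a=0,\qquad V:=\sum_a|\rho(a)|a^2\lesssim N .
\]

\emph{Step 1: sweeping $\rho$ to the largest scale.} Let $\psi_0,\dots,\psi_{q-1}$ be the Lagrange polynomials for the nodes $0,\dots,q-1$. Set $\rho_1=\rho$, and for $k=2,4,\dots,2H$ set
\[
\rho_k=\sum_{j=1}^{q-1}\Big(\sum_{a\le Mk/2}\rho(a)\psi_j(a/k)\Big)[jk]+\sum_{a>Mk/2}\rho(a)[a].
\]
Interpolation reproduces $a,a^2,\dots,a^{q-1}$, so all the $\rho_k$ have the same moments of orders $1,\dots,q-1$. We claim that
\begin{equation}\label{eq:decay}
\sum_a|\rho_k(a)|\lesssim N/k^2 .
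\end{equation}
This is clear for $k=1$. For $k\ge2$, the sizes $a>Mk/2$ contribute at most $V/k^2$. For $j\ge1$ we have $\psi_j(0)=0$, so $|\psi_j(\xi)-\psi_j'(0)\xi|\lesssim\xi^2$ on $[0,M]$. The remainder therefore contributes $\lesssim V/k^2$. So does the linear part, because
\[
\Big|\sum_{a\le Mk/2}\rho(a)a\Big|=\Big|\sum_{a>Mk/2}\rho(a)a\Big|\le V/k .
\]
This proves \eqref{eq:decay}. The last term $e=\rho_{2H}$ is supported on $\{2H,4H,\dots,2(q-1)H\}\subseteq\mathcal A$, so $\|e\|\lesssim N/H$.

\emph{Step 2: writing $\rho-e$ in terms of moves.} For $k\le H$, the difference $\rho_k-\rho_{2k}$ is supported on $\{k,2k,\dots,Mk\}$, because every element of $\mathcal A$ above $Mk/2$ is a multiple of $k$. Consider
\[
R(Y)=R_0+\sum_{j=1}^M(\rho_k-\rho_{2k})(jk)\,Y^j,
\]
with $R_0$ chosen so that $R(1)=0$. The vanishing moments give $R$ a root of order at least $q$ at $1$. So $R(Y)=\sum_{j=0}^{M-q}c_{j,k}Y^j(1-Y)^q$. Expanding $R(Y)(1-Y)^{-q}$ as a power series and using \eqref{eq:decay} gives $|c_{j,k}|\lesssim N/k^2$.

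The non-constant coefficients of $Y^j(1-Y)^q$ are those of $v^0_{jk,k}-v^1_{jk,k}$. Summing over $k$, and writing $i$ for $(j,k)$, we obtain
\[
\rho-e=\sum_ic_i(v_i^0-v_i^1),
\]
with $\lesssim1$ terms, all supported on $\mathcal A$. A term with step $k$ involves only sizes $a\le Mk$, and for these $N/k^2\lesssim n_*(a)$. Hence for some $1\le\Gamma\lesssim1$,
\begin{equation}\label{eq:dom}
\sum_i|c_i|(v_i^0+v_i^1)\le\Gamma n_*\qquad\text{coordinatewise.}
\end{equation}

\emph{Step 3: following a segment.} Let $e^+$ and $e^-$ be the positive and negative parts of $e$. For $\lambda\in[0,1]$ put
\[
n_\lambda=(1-\lambda)(n+e^+)+\lambda(n_*+e^-).
\]
These all have mass $N+\|e^+\|$. They satisfy $n_\lambda\ge\lambda n_*$ and $n_1-n_0=\rho-e$.

Take $\lambda<\lambda'\le\min\{1,\lambda+\lambda/(4\Gamma)\}$. Let $\mu_i=(\lambda'-\lambda)|c_i|$ and $\sigma_i=\one_{c_i>0}$. Then
\[
n_\lambda=\bar n+\sum_i\mu_iv_i^{\sigma_i},\qquad n_{\lambda'}=\bar n+\sum_i\mu_iv_i^{\sigma_i\oplus1},
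\]
where $\bar n\ge n_\lambda-\lambda n_*/4\ge\frac34n_\lambda$ by \eqref{eq:dom}. Rounding $\bar n$ and the $\mu_i$ down removes mass $\lesssim H$. It therefore gives a move with mass in $[N/2,2N]$ and height at most $MH$. By \eqref{eq:lip},
\[
|\Phi(\lfloor n_\lambda\rfloor)-\Phi(\lfloor n_{\lambda'}\rfloor)|\lesssim\zeta+H/N .
\]
It takes $O(\Gamma\log H)\lesssim1$ such steps to go from $\lambda=1/H$ to $\lambda=1$. At the two ends, $\|n-n_{1/H}\|$ and $\|n_1-n_*\|$ are $\lesssim N/H$, and \eqref{eq:lip} completes the proof.
\end{proof}

\section{Evaluation on specific rules}

\paragraph{Plurality.}
For the margin of Biggs et al.\ (2022) we have $|F_y(P)-F_y(P')|\le\|P-P'\|_2$. Both biases are thus at most $K^{-1/2}$, and $K(\gamma)=\lceil\gamma^{-2}\rceil$ for any number of classes. Theorem~\ref{thm:upper} recovers their bound up to constants. Theorem~\ref{thm:main}(i) gives the classical rate $\gamma^{-2}\log d$, so the right side of \eqref{eq:overview} cannot be lowered in general.

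\paragraph{Nearest template.}
Let there be two classes and an even number $b$ of ballots. Let $R_0$ and $R_1$ be uniform on the two halves of $\B$, and predict the class whose template is nearer:
\[
F_0(P)=-F_1(P)=\tfrac12\big(\TV(P,R_1)-\TV(P,R_0)\big).
\]
Then $F_0(R_0)=\frac12$, while any sample of at most $b/4$ ballots from $R_0$ has margin at most $\frac14$. So $K(\frac15)\ge b/4$, $K(\frac1{40})\le1600b$, and $\Lambda=O(1)$. By Theorem~\ref{thm:main}, there is a \emph{constant} margin $\eta=\eta(\eps)$ such that, for large $b$ and $\log d\ge C_\eps b^\eps$,
\[
c_\eps\,b^{1-\eps}\log d\le m^*(d,\eta)\le C_\eps\,b\log d .
\]
Thus this two-class rule costs almost a factor $b$ more data than plurality on the same ballots. The factor multiplies $\log d$; no bound of the form $\mathrm{poly}(b)+O(\log d)$ can hold.

\paragraph{Coverage: the factor $\gamma$ is necessary.}
Fix $\gamma\le\frac18$ and an integer $N$. Take $\lceil N/\gamma\rceil$ ballots, and give every label the margin
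\[
F(P)=\tfrac12\sum_{b\in\B}P(b)\big(1-(1-P(b))^N\big).
\]
Each summand, including the factor $\frac12$, has derivative in $[0,1]$, so $F$ is a rule. At the uniform profile $F\le\gamma/2$. Every empirical distribution of $K$ ballots has $F\ge\frac14\min\{1,N/K\}$. Hence $K(\gamma)\ge N/(8\gamma)$, and $\Lambda=O(\log(1/\gamma))$.

On the other hand, draw $2N$ ballots, and let $g$ be half the fraction of the last $N$ that also occur among the first $N$. Then $\E g=F(P)$. The events that different ballots occur among the first $N$ are negatively correlated, so
\[
4\operatorname{Var}g\le\frac1{4N}+\sum_bP(b)^2(1-P(b))^N\le\frac2N .
\]
Chebyshev's inequality and \eqref{eq:proxy} below give, for every $\eta\ge10/\sqrt N$,
\[
m^*(d,\eta)=O(N\log d)=O\big(\gamma K(\gamma)\log d\big).
\]
For large $N$ this rule meets the hypothesis of Theorem~\ref{thm:main}(ii), so the factor $\gamma$ there cannot be removed.

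\section{Discussion and conclusion}

De-randomisation is usually seen as a device for making PAC-Bayes bounds apply to deterministic predictors. Theorem~\ref{thm:main} shows that it also measures the capacity of the ensemble. If a rule reacts to the noise of a Dirichlet posterior of concentration $K$, then suitable voters let the weights memorise almost $K\log d$ examples at a comparable fixed margin.

The result has three limits. First, the lower bound holds at a level $t$ produced by the proof, or equivalently at level zero for the rule $F_y-t$, which has the same $K(\gamma)$. For the unshifted decision boundary we have only Corollary~\ref{cor:zero}, which needs concavity and is weaker. Second, the lower bound needs $\log d$ to be at least about $K^\eps$. For much smaller ensembles, such as those in the experiments of Biggs et al.\ (2022), the Dirichlet complexity term can be far below $K\log d$. Third, the loss $K^\eps$ comes from the rate of the code, and we do not know whether it can be made polylogarithmic.

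\paragraph{Conclusion.}
The margins theory extends to arbitrary voting rules, with the de-randomisation size in place of $\gamma^{-2}$. For large ensembles this extension is nearly tight for each rule separately, up to a factor $\gamma$ that cannot be avoided.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

J.~Bastian, B.~Leblanc, P.~Germain, A.~Habrard, G.~Metzler, E.~Morvant and P.~Viallard. On the disintegration of the stochastic majority vote. arXiv:2609.16803, 2026.

A.~Bhattacharyya and P.~Dey. Sample complexity for winner prediction in elections. arXiv:1502.04354, 2015.

F.~Biggs and B.~Guedj. On margins and derandomisation in PAC-Bayes. \emph{AISTATS}, 2022.

F.~Biggs, V.~Zantedeschi and B.~Guedj. On margins and generalisation for voting classifiers. \emph{NeurIPS}, 2022.

D.~Blackwell and J.~B.~MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Ann.\ Statist.}, 1973.

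J.~Bri\"et, Z.~Dvir and S.~Gopi. Outlaw distributions and locally decodable codes. \emph{ITCS}, 2017.

W.~Gao and Z.-H.~Zhou. On the doubt about margin explanation of boosting. \emph{Artif.\ Intell.}, 2013.

A.~Gr{\o}nlund, L.~Kamma and K.~G.~Larsen. Margins are insufficient for explaining gradient boosting. \emph{NeurIPS}, 2020.

M.~M.~H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

M.~M.~H{\o}gsgaard and K.~G.~Larsen. Improved margin generalization bounds for voting classifiers. \emph{COLT}, 2025.

V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann.\ Statist.}, 2002.

S.~Kopparty, S.~Saraf and S.~Yekhanin. High-rate codes with sublinear-time decoding. \emph{J.\ ACM}, 2014.

J.~Langford, M.~Seeger and N.~Megiddo. An improved predictive accuracy bound for averaging classifiers. \emph{ICML}, 2001.

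K.~G.~Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

F.~Laviolette, E.~Morvant, L.~Ralaivola and J.-F.~Roy. On the generalization of the C-bound to structured output ensemble methods. arXiv:1408.1336, 2014.

A.~Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

S.~Raskhodnikova, D.~Ron, A.~Shpilka and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J.\ Comput.}, 2009.

R.~E.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann.\ Statist.}, 1998.

P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J.\ Comput.}, 2011.

D.~Woodruff and S.~Yekhanin. A geometric approach to information-theoretic private information retrieval. \emph{SIAM J.\ Comput.}, 2007.

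V.~Zantedeschi, P.~Viallard, E.~Morvant, R.~Emonet, A.~Habrard, P.~Germain and B.~Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. \emph{NeurIPS}, 2021.
\par}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Suppose each $\theta$ has a posterior $\rho_\theta$ over real functions $g(x,y)$ such that, on every example, each of the two events $\pm(g(x,y)-F_y(P_{\theta,x}))\ge\eta/2$ has probability at most $\chi$. The loss $\ell=\one_{g\le t+\eta/2}$ then satisfies
\[
\one_{F_y(P_{\theta,x})\le t}-\chi\le\E_{\rho_\theta}\ell\le\one_{F_y(P_{\theta,x})\le t+\eta}+\chi .
\]
For any prior $\rho_0$, Theorem~\ref{thm:pb} gives, with probability at least $1-\delta$ and for all $\theta$,
\begin{equation}\label{eq:proxy}
L_t(\theta)\le\kl^{-1}\Big(\hat L_{t+\eta}(\theta)+\chi,\ \frac{\KL(\rho_\theta,\rho_0)+\log(2\sqrt m/\delta)}m\Big)+\chi .
\end{equation}
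If $g$ is computed from the ballots of $T$ voters drawn from $\theta$, and the prior draws them from $\pi$, the divergence is at most $T\KL(\theta,\pi)$.

Take $\eta=4\gamma$, and let $g$ be the margin of either the average of $K$ sampled voters or the weights drawn from $\Dir(K\theta)$. With $P=P_{\theta,x}$, the random profile has the law of $P_K^{\Cat}$ in the first case. In the second it has the law of $P_K^{\Dir}$, by the aggregation property. The bias is at most $\gamma$, so it remains to bound the probability of a deviation $\gamma$ from the mean. In the first case McDiarmid's inequality gives $e^{-2K\gamma^2}$.

In the second case write $P_K^{\Dir}=Z/Z_+$, where the $Z_b\sim\mathrm{Gamma}(KP(b))$ are independent and $Z_+$ is their sum. Let $\bar F=F_y-\E F_y(P_K^{\Dir})$, so that $|\bar F|\le1$, and let $f(Z)=Z_+\bar F(Z/Z_+)$. Increasing one coordinate by $a$ changes $f$ by at most $a+Z_+a/(Z_++a)\le2a$. Also $Z_+$ is independent of $Z/Z_+$ and has mean $K$, so $\E f=0$.

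Reveal the coordinates one at a time. By symmetrisation with an independent copy $Z_b'$, the martingale difference of $f$ at $b$ has conditional moment generating function at most
\[
\E\cosh\big(2\lambda(Z_b-Z_b')\big)=(1-4\lambda^2)^{-KP(b)}\qquad(|\lambda|<\tfrac12).
\]
With Jensen's inequality in $Z_+$, this gives, for $|\lambda|\le\frac1{10}$,
\[
\E e^{\lambda K\bar F(Z/Z_+)}\le\E e^{\lambda f(Z)}\le(1-4\lambda^2)^{-K}\le e^{5K\lambda^2}.
\]
Markov's inequality with $\lambda=\pm\gamma/10$ bounds each tail by $e^{-K\gamma^2/20}$. \qed

\section{Proof of Corollary~\ref{cor:zero}}

The second implication is Jensen's inequality. For the first, write $F=F_y$ and fix $P$ with $F(P)\ge\gamma$. For a profile $R$, define
\[
\lambda(R)=\max\{\lambda\in[0,1]:F(P+\lambda(R-P))\ge0\},\qquad F'(R)=\gamma\lambda(R).
\]
If $\TV(R,R')=\tau$, then $F(P+\lambda(R)(R'-P))\ge-\tau$. Concavity gives $\lambda(R')\ge\lambda(R)\gamma/(\gamma+\tau)\ge\lambda(R)-\tau/\gamma$. So $F'$ is a rule with a single label. Write $\fat'$ for its shattering dimension.

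Suppose a set is $\eta$-shattered for $F'$ at level $t$ by $d$ voters. Then $\mu=t/\gamma\in[0,1)$. Add one constant voter for each ballot, and use these to replace every profile $R$ by $R_\mu=P+\mu(R-P)$. If $F'(R)\le t$, then $F(R_\mu)\le0$. If $F'(R)>t+\eta$, concavity gives
\[
F(R_\mu)\ge\big(1-\mu/\lambda(R)\big)\gamma\ge(\lambda(R)-\mu)\gamma>\eta .
\]
The set is therefore $\eta$-shattered for $F$ at level $0$. As in \eqref{eq:fat},
\[
j\fat'(d,\eta)\le\fat'(d^j,\eta)\le2A\eta^{-p}\log(d^j+|\B|).
\]
Letting $j\to\infty$ gives $\fat'(d,\eta)\le2A\eta^{-p}\log d$.

Apply Corollary~\ref{cor:power} to $F'$ with accuracy $\gamma^2/2$. Since $\lambda(P)=1$, it gives $\E\lambda(P_K^\bullet)\ge1-\gamma/2$ for the stated $K$. Finally, the Lipschitz property gives $F(R)\ge-(1-\lambda(R))$ for every $R$, and so $\E F(P_K^\bullet)\ge-\gamma/2$. \qed

\end{document}
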